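\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}
\allowdisplaybreaks

\begin{document}

\title{Equilibria of a Jammed Status Updating System with Partial Diversity: Spectral Radius and Arboricity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates $N$ users, each of which listens on its own set of at least two sub-carriers. An adversary that cannot observe the transmissions blocks one sub-carrier per slot in at most an $\alpha$ fraction of the slots. We ask how the overlaps among these sets determine the equilibrium age of information. The answer involves two parameters $\gamma\leq\rho$. When each user has two sub-carriers, the users form the edges of a graph, $\rho$ is its spectral radius, and $\gamma$ is its fractional arboricity. For stationary policies, a Nash equilibrium always exists, and its age lies between $N+0.82\alpha\rho$ and $N+\alpha\rho$. We characterize the networks in which the adversary can hop independently from slot to slot in equilibrium, as it does under full diversity; no connected graph on three or more sub-carriers qualifies. If users are scheduled uniformly at random and the base station senses past jamming, the equilibrium age is exactly $N+\alpha\gamma$. For unrestricted user scheduling, jamming raises the minimax age by $\Theta(\alpha\rho)$ without feedback and by $\Theta(\alpha\gamma)$ with acknowledgments, with absolute constants.
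\end{abstract}

\section{Introduction}
The \emph{age of information} of a user is the time elapsed since the generation of the newest update that the user holds \cite{kaul}. Age accumulates while a user waits, so consecutive losses cost much more than scattered ones. This makes the metric sensitive to a jammer that concentrates its effort. Frequency diversity is the natural defense. However, a receiver may support only a few of the sub-carriers, and different receivers may support different ones. We call this \emph{partial diversity}.

Our starting point is the game of Banerjee and Ulukus \cite{game}, which builds on \cite{adversary}. They treat two extremes. When each user has one private channel, they find no Nash equilibrium. When all users share all sub-carriers, they find an equilibrium in which the adversary hops uniformly over the sub-carriers. The extended version \cite{freshness} also lets the base station see past jamming, and bounds the optimal age under full diversity within a constant factor. The closest work to ours is \cite{power}, which introduces user-dependent sub-carrier sets. Its adversary has a per-slot power constraint and sees past transmissions. For general sets, \cite{power} bounds the optimal age within a factor of $2$, using only the sizes of the sets and of their union, and it studies equilibria only when all the sets coincide. In contrast, we keep the adversary of \cite{game}, solve the stationary game for arbitrary sets of size at least two, and isolate the part of the age that is caused by jamming. Graph invariants have appeared as values of other security games; for instance, the wiretap game of \cite{wiretap} is solved by the strength of a graph. Our result that two sub-carriers per user can match full diversity is in the spirit of limited flexibility in manufacturing \cite{jordan}.

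In this paper, we ask what jamming costs between the two extremes of \cite{game}, and whether the hopping equilibrium survives there. First, for stationary policies, we show that there is always an equilibrium in which the adversary \emph{dwells} on one sub-carrier after another. Its cost is governed by a parameter $\rho$, which is a spectral radius when each user has two sub-carriers. Next, we find the Stackelberg equilibrium with a hopping adversary as the leader. Its cost is governed by the fractional arboricity $\gamma$. We also give a necessary and sufficient condition for a hopping Nash equilibrium. Then, we show that sensing restores the hopping equilibrium in every network under uniformly random user scheduling, with age exactly $N+\alpha\gamma$. Finally, we drop all restrictions on user scheduling and determine the cost of jamming up to absolute constants. It is of order $\alpha\rho$ without feedback and of order $\alpha\gamma$ with feedback. The ratio $\rho/\gamma$ can be as large as $\sqrt N$.

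\section{System Model and Problem Formulation}

\subsection{Communication Network Model with Partial Diversity}
There are $N$ users and $M$ sub-carriers. User $i$ can receive on a set $S_i\subseteq\{1,\ldots,M\}$. We assume $|S_i|\geq2$ throughout, since otherwise the adversary can make the average age grow linearly with the horizon. In each slot $t=1,\ldots,T$, the base station sends a fresh update to one user $i$ on one sub-carrier in $S_i$.

Fix $0<\alpha<1$ and let $B=\lfloor\alpha T\rfloor$. A \emph{blocking sequence} is a vector $\sigma\in\{0,1,\ldots,M\}^T$ with at most $B$ nonzero entries. An update sent in slot $t$ is lost exactly when it uses sub-carrier $\sigma(t)$, and $\sigma(t)=0$ means that the adversary is idle. A strategy of the adversary specifies a distribution over blocking sequences for each $T$. As in \cite{game}, the adversary knows the policy of the base station but does not see its realized actions. That is, $\sigma$ is independent of the randomness of the base station.

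The age of user $i$ starts at $v_i(1)=1$. It becomes $v_i(t+1)=1$ after a delivery in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise. Let $\Delta_i(t)=\mathbb{E}[v_i(t)]$ and
\begin{align}
\Delta_T=\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N\Delta_i(t),\qquad \Delta=\limsup_{T\to\infty}\Delta_T .
\end{align}
The base station minimizes $\Delta$ and the adversary maximizes it. Superscripts indicate the strategies in use.

\subsection{Strategies and Equilibrium Points}
A \emph{stationary policy} $(\bm p,\bm q)$ acts independently in each slot. It picks user $i$ with probability $p_i>0$, and then picks a sub-carrier from a probability mass function (pmf) $\bm q_i$ on $S_i$. We set $q_{ij}=0$ for $j\notin S_i$, including $j=0$.

A pmf $\bm y$ on the sub-carriers defines two strategies of the adversary. Both act in a window of $B$ consecutive slots at the center of the horizon. The \emph{hopping} strategy $h(\bm y)$ draws $\sigma(t)$ from $\bm y$ independently in each slot of the window. The \emph{dwelling} strategy $d(\bm y)$ is deterministic: it blocks sub-carrier $j$ for $\lfloor y_jB\rfloor$ consecutive slots, for $j=1,\ldots,M$ in turn. The equilibrium of \cite{game} uses $h(\bm y)$ with uniform $\bm y$.

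A pair of strategies is a Nash equilibrium if neither player gains by deviating. The adversary may deviate to any strategy. The base station is limited to stationary policies in Sections~\ref{sec:stat} and~\ref{sec:hop}, and has larger classes of policies afterwards. We define two Stackelberg values,
\begin{align}
\Vup=\min_{\bm p,\bm q}\sup_{\sigma}\Delta^{\bm p,\bm q,\sigma},\qquad
\Vlo=\max_{\bm y}\min_{\bm p,\bm q}\Delta^{\bm p,\bm q,h(\bm y)} .
\end{align}
The base station leads in the first, and a hopping adversary leads in the second.

\subsection{Network Parameters}
Let $\omega(x)=x/(1-x)$, with $\omega(1)=\infty$ and $0\cdot\infty=0$. This function is increasing and strictly convex on $[0,1)$. For a set $U$ of sub-carriers, let $n(U)$ be the number of users with $S_i\subseteq U$. Define
\begin{align}
\rho=\min_{\bm q}\max_j\sum_{i=1}^N\omega(q_{ij}),\qquad
\gamma=\max_{|U|\geq2}\frac{n(U)}{|U|-1}. \label{eq:par}
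\end{align}
Under full diversity, $\rho=\gamma=N/(M-1)$. If $|S_i|=2$ for all $i$, the \emph{access graph} $G$ is the multigraph whose vertices are the sub-carriers and whose edges are the sets $S_i$. Then $\gamma$ is the fractional arboricity of $G$, the ratio in the forest decomposition theorem of Nash-Williams \cite{nash}.

We use two elementary facts. First, for $a_i>0$, the Cauchy--Schwarz inequality gives the square-root rule that is familiar in age-optimal scheduling \cite{kadota},
\begin{align}
\min_{\bm p}\sum_i\frac{a_i}{p_i}=\Big(\sum_i\sqrt{a_i}\Big)^2, \label{eq:sqrt}
\end{align}
with the unique minimizer $p_i\propto\sqrt{a_i}$. Second, let $\kappa=2(\sqrt2-1)>0.82$. For $x_1,\ldots,x_N\in[0,1]$,
\begin{align}
N+\kappa\sum_ix_i\leq\frac1N\Big(\sum_i\sqrt{1+x_i}\Big)^2\leq N+\sum_ix_i . \label{eq:sand}
\end{align}
The left inequality follows from $\sqrt{1+x}\geq1+\kappa x/2$ on $[0,1]$. The right one is Cauchy--Schwarz, and is tight when the $x_i$ are equal.

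\section{Nash Equilibrium For Stationary Policies}\label{sec:stat}
We begin by computing the payoffs. Define the \emph{load} of sub-carrier $j$ as $L_j=\sum_i\omega(q_{ij})/p_i$.

\begin{lemma}\label{lem:pay}
For every stationary policy and every pmf $\bm y$,
\begin{align}
\Delta^{\bm p,\bm q,d(\bm y)}&=\frac1N\sum_i\frac{1+\alpha\sum_jy_j\,\omega(q_{ij})}{p_i},\label{eq:dwell}\\
\Delta^{\bm p,\bm q,h(\bm y)}&=\frac1N\sum_i\frac{1+\alpha\,\omega\big(\sum_jy_jq_{ij}\big)}{p_i},\label{eq:hop}\\
\sup_\sigma\Delta^{\bm p,\bm q,\sigma}&=\frac1N\Big(\sum_i\frac1{p_i}+\alpha\max_jL_j\Big).\label{eq:sup}
\end{align}
\end{lemma}

\begin{Proof}
For a fixed $\sigma$, deliveries to user $i$ are independent across slots, with probabilities $s_i(t)=p_i(1-q_{i\sigma(t)})$. Under $h(\bm y)$ they are also independent, with $s_i(t)=p_i(1-\sum_jy_jq_{ij})$ inside the window and $s_i(t)=p_i$ outside it. In both cases,
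\begin{align}
\Delta_i(t+1)=1+(1-s_i(t))\Delta_i(t). \label{eq:rec}
\end{align}
Under $d(\bm y)$ or $h(\bm y)$, the horizon splits into at most $M+2$ intervals of length $\Theta(T)$ on which $s_i(t)$ is constant. If all these constants are positive, then $\Delta_i(t)$ is bounded, and an interval of length $\ell$ with constant $s$ contributes $\ell/s+O(1)$ to $\sum_t\Delta_i(t)$. Since $1/(1-x)=1+\omega(x)$, we obtain (\ref{eq:dwell}) and (\ref{eq:hop}). If one of the constants is zero, both sides of the corresponding formula are infinite.

For (\ref{eq:sup}), we use the following inequality. If $a_1,\ldots,a_m\in[0,1]$ and $I$ ranges over the nonempty intervals of $\{1,\ldots,m\}$, then
\begin{align}
\sum_I\prod_{t\in I}a_t\leq\sum_I\frac1{|I|}\sum_{t\in I}a_t^{|I|}\leq\sum_{t=1}^m\omega(a_t). \label{eq:amgm}
\end{align}
The first step is the arithmetic--geometric mean inequality. The second holds because each $t$ lies in at most $k$ intervals of length $k$, and $\sum_{k\geq1}a^k=\omega(a)$.

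Unrolling (\ref{eq:rec}) as in \cite{adversary} shows that $\sum_{t\leq T}\Delta_i(t)$ equals $T$ plus the left side of (\ref{eq:amgm}), with $a_t=1-s_i(t)$ and $m=T-1$. Hence, for every fixed $\sigma$,
\begin{align}
\sum_{t=1}^T\Delta_i(t)\leq\sum_{t=1}^T\frac1{s_i(t)}=\sum_{t=1}^T\frac{1+\omega(q_{i\sigma(t)})}{p_i}.
\end{align}
Summing over $i$ and using the budget gives ``$\leq$'' in (\ref{eq:sup}) for every $T$, and averaging extends it to random $\sigma$. Dwelling on a sub-carrier of maximum load gives equality.
\end{Proof}

In the next theorem, we solve the stationary game. For a pmf $\bm y$, let
\begin{align}
\varphi_i(\bm y)=\min_{\bm q_i}\sum_jy_j\,\omega(q_{ij}).
\end{align}
Taking $\bm q_i$ uniform on $S_i$ shows that $0\leq\varphi_i(\bm y)\leq1$.

\begin{theorem}\label{th:ne}
The Stackelberg value with the base station as the leader is
\begin{align}
\Vup=\max_{\bm y}\frac1N\Big(\sum_i\sqrt{1+\alpha\varphi_i(\bm y)}\Big)^2, \label{eq:vup}
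\end{align}
and $N+\kappa\alpha\rho\leq\Vup\leq N+\alpha\rho$. A policy $(\bm p^*,\bm q^*)$ attaining $\Vup$ exists. For every maximizer $\bm y^*$ in (\ref{eq:vup}), the triplet $(\bm p^*,\bm q^*,d(\bm y^*))$ is a Nash equilibrium.
\end{theorem}

\begin{Proof}
Put $x_{ij}=p_iq_{ij}$, so that $p_i=\sum_jx_{ij}$. Then (\ref{eq:dwell}) becomes
\begin{align}
F(\bm x,\bm y)=\frac1N\sum_i\Big(\frac{1-\alpha}{p_i}+\alpha\sum_j\frac{y_j}{p_i-x_{ij}}\Big). \label{eq:F}
\end{align}
Let $\mathcal X$ be the convex set of policies with $p_i-x_{ij}>0$ for all $i,j$. On $\mathcal X$, the function $F$ is continuous, convex in $\bm x$, and linear in $\bm y$. Since $\bm y$ ranges over a compact simplex, the minimax theorem \cite{sion} gives
\begin{align}
\inf_{\bm x\in\mathcal X}\max_{\bm y}F=\max_{\bm y}\inf_{\bm x\in\mathcal X}F. \label{eq:mm}
\end{align}
By (\ref{eq:sup}), $\max_{\bm y}F$ is the worst-case age of the policy, and policies outside $\mathcal X$ have infinite worst-case age. The sublevel sets of $\max_{\bm y}F$ are compact. Thus, the left side of (\ref{eq:mm}) is attained and equals $\Vup$.

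On the right side, the infimum is unchanged if we allow all stationary policies, because each $\bm q_i$ can be mixed with a vanishing amount of the uniform pmf on $S_i$. Minimizing (\ref{eq:dwell}) over $\bm q$, and then over $\bm p$ by (\ref{eq:sqrt}), gives (\ref{eq:vup}). Therefore,
\begin{align}
\Delta^{\bm p^*,\bm q^*,\sigma}\leq\Vup\leq\Delta^{\bm p,\bm q,d(\bm y^*)}
\end{align}
for all $\sigma$ and all $(\bm p,\bm q)$, which is the equilibrium property.

The same minimax argument, applied to $\sum_{i,j}y_j\omega(q_{ij})$, gives
\begin{align}
\rho=\max_{\bm y}\sum_i\varphi_i(\bm y). \label{eq:dual}
\end{align}
The bounds on $\Vup$ now follow from (\ref{eq:sand}) with $x_i=\alpha\varphi_i(\bm y)$.
\end{Proof}

In the following theorem, we identify this equilibrium when each user has two sub-carriers. The min-max description of the spectral radius that appears here is known in graph theory, in the form of weighted incidence matrices \cite{luman}.

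\begin{theorem}\label{th:spec}
Let $S_i=\{a_i,b_i\}$ for all $i$. Then $\rho$ is the largest eigenvalue of the adjacency matrix $A$ of the access graph $G$, and
\begin{align}
\Vup=\max_{\bm z\geq0,\ \|\bm z\|_2=1}\frac1N\Big(\sum_i\sqrt{1+2\alpha z_{a_i}z_{b_i}}\Big)^2. \label{eq:z}
\end{align}
If $G$ is regular or a star, then $\Vup=N+\alpha\rho$. If $G$ is connected, then every maximizer $\bm z$ is positive, and $(\bm p,\bm q,d(\bm y))$ is a Nash equilibrium for
\begin{align}
y_j=z_j^2,\quad q_{ia_i}=\frac{z_{b_i}}{z_{a_i}+z_{b_i}},\quad p_i\propto\sqrt{1+2\alpha z_{a_i}z_{b_i}}. \label{eq:explicit}
\end{align}
\end{theorem}

\begin{Proof}
We have $\omega(q)\,\omega(1-q)=1$ for $0<q<1$. Writing $r=\omega(q_{ia_i})$ and $z_j=\sqrt{y_j}$, we get
\begin{align}
\varphi_i(\bm y)=\inf_{r>0}\Big(y_{a_i}r+\frac{y_{b_i}}r\Big)=2z_{a_i}z_{b_i}. \label{eq:two}
\end{align}
This turns (\ref{eq:vup}) into (\ref{eq:z}). It also gives $\sum_i\varphi_i(\bm y)=\bm z^\top A\bm z$. Since $A$ is symmetric and nonnegative, (\ref{eq:dual}) shows that $\rho$ is its largest eigenvalue. A regular graph or a star has a nonnegative leading eigenvector for which $z_{a_i}z_{b_i}$ does not depend on $i$. For this vector, the right inequality in (\ref{eq:sand}) is tight.

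Let $G$ be connected. If a maximizer had a zero entry, some edge $\{a,b\}$ would have $z_a=0<z_b$. Raising $z_a$ to $\epsilon$ and renormalizing gains order $\epsilon$ on this edge and loses $O(\epsilon^2)$ elsewhere, a contradiction. For positive $\bm z$, the unique minimizer in (\ref{eq:two}) is $r=z_{b_i}/z_{a_i}$. By (\ref{eq:sqrt}), the policy in (\ref{eq:explicit}) is then the unique best response to $d(\bm y)$. It must therefore be the equilibrium policy of Theorem~\ref{th:ne}.
\end{Proof}

For example, in a star, each user has one private sub-carrier and one sub-carrier common to all users. The equilibrium age is $N+\alpha\sqrt N$. The adversary spends half of its budget on the common sub-carrier, although the base station uses it with probability only $1/(1+\sqrt N)$.

\section{Stackelberg and Nash Equilibria For a Hopping Adversary}\label{sec:hop}
By Theorem~\ref{th:ne}, an unrestricted adversary loses nothing by moving first. We now find what a hopping adversary obtains as the leader.

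\begin{theorem}\label{th:lead}
The Stackelberg value with a hopping adversary as the leader is
\begin{align}
\Vlo=\max_{|U|\geq2}\frac1N\Big[N+n(U)\Big(\sqrt{1+\tfrac{\alpha}{|U|-1}}-1\Big)\Big]^2. \label{eq:vlo}
\end{align}
It is attained by hopping uniformly on a maximizing set $U$, and $N+\kappa\alpha\gamma\leq\Vlo\leq N+\alpha\gamma$.
\end{theorem}

\begin{Proof}
Let $m_i(\bm y)=\min_{j\in S_i}y_j\leq1/2$ and $g(x)=\sqrt{1+\alpha\omega(x)}$. By (\ref{eq:hop}) and (\ref{eq:sqrt}), a policy is a best response to $h(\bm y)$ if and only if, for all $i$,
\begin{align}
\sum_jy_jq_{ij}=m_i(\bm y),\qquad p_i\propto g(m_i(\bm y)). \label{eq:br}
\end{align}
The resulting age is $\frac1N\big(\sum_ig(m_i(\bm y))\big)^2$.

The function $g$ is convex. Indeed, $f=g^2$ satisfies $f(x)\geq\alpha/(1-x)$, so $2ff''\geq4\alpha^2/(1-x)^4\geq(f')^2$. Fix an ordering of the sub-carriers, and consider the pmfs that are nonincreasing in this ordering. They form a simplex whose vertices are the uniform pmfs on initial segments. Each $m_i$ is linear on this simplex, so $\sum_ig(m_i(\bm y))$ is maximized at a vertex. Hence, some optimal $\bm y$ is uniform on a set $U$.

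For such a $\bm y$, we have $m_i=1/|U|$ if $S_i\subseteq U$, and $m_i=0$ otherwise. A singleton $U$ gives the smallest possible age $N$ and can be ignored. Since $\omega(1/|U|)=1/(|U|-1)$, we obtain (\ref{eq:vlo}). The bounds follow from (\ref{eq:sand}).
\end{Proof}

The next theorem determines when an equilibrium of the type found in \cite{game} exists.

\begin{theorem}\label{th:iff}
A Nash equilibrium of the form $(\bm p,\bm q,h(\bm y))$ exists if and only if some $U\in\{S_1,\ldots,S_N\}$ has the following property. The users with $S_i\neq U$ can be given pmfs $\bm q_i$ on $S_i\setminus U$ such that, for all $j\notin U$,
\begin{align}
\sum_{i:\,S_i\neq U}\omega(q_{ij})\leq\frac{n(U)}{\sqrt{(|U|-1)(|U|-1+\alpha)}}. \label{eq:cond}
\end{align}
If there is no such $U$, then $\Vlo<\Vup$. In particular, this is the case when each user has two sub-carriers, $G$ is connected, and $M\geq3$.
\end{theorem}

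\begin{Proof}
Let $(\bm p,\bm q,h(\bm y))$ be an equilibrium, let $U$ be the support of $\bm y$, and let $u=|U|$. The age is finite by (\ref{eq:br}). Since the adversary plays a best response, Lemma~\ref{lem:pay} gives
\begin{align}
\sum_i\frac{\omega\big(\sum_jy_jq_{ij}\big)}{p_i}=\max_jL_j\geq\sum_i\frac{\sum_jy_j\omega(q_{ij})}{p_i}. \label{eq:chain}
\end{align}
Jensen's inequality gives the reverse inequality term by term. By strict convexity of $\omega$, each $\bm q_i$ is therefore constant on $U$, and the sub-carriers in $U$ have maximum load.

If $S_i\not\subseteq U$, then $m_i(\bm y)=0$, and (\ref{eq:br}) forces $\bm q_i$ to vanish on $U$. If $S_i\subseteq U$, then $\bm q_i$ must be uniform on $U$, so $S_i=U$. At least one user is of the second kind, because the maximum load is positive. For this user, (\ref{eq:br}) reads $\min_{j\in U}y_j=1/u$, so $\bm y$ is uniform on $U$. Again by (\ref{eq:br}), there is a $c>0$ such that $p_i=c\sqrt{1+\alpha/(u-1)}$ if $S_i=U$, and $p_i=c$ otherwise. Thus, $cL_j$ equals the right side of (\ref{eq:cond}) for $j\in U$, and the left side of (\ref{eq:cond}) for $j\notin U$. This proves (\ref{eq:cond}).

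Conversely, suppose that $U$ has the stated property. Take $\bm y$ uniform on $U$, take $\bm q_i$ uniform on $U$ when $S_i=U$, and take $\bm p$ as above. Then (\ref{eq:br}) holds, and (\ref{eq:cond}) gives the equality in (\ref{eq:chain}). Hence, both players play best responses.

We always have $\Vlo\leq\Vup$. If equality holds, the optimal strategies of the two leaders form a Nash equilibrium with a hopping adversary. Finally, let $G$ be connected with $M\geq3$. For every edge $U$, some edge $S_i$ has exactly one endpoint $j$ outside $U$. This forces $q_{ij}=1$, and (\ref{eq:cond}) fails.
\end{Proof}

\section{Nash Equilibrium For Model with Sensing}
A \emph{sensing policy} may base its action in slot $t$ on its own past actions and on $\sigma(1),\ldots,\sigma(t-1)$, as in \cite{freshness}. In this section, the user is drawn uniformly at random in each slot, independently of the past. The sub-carrier is then chosen by an arbitrary sensing rule. The following lemma allows the base station to spread the expected age over the sub-carriers.

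\begin{lemma}\label{lem:bal}
If $x_i\geq0$ and $\sum_ix_i\leq\gamma$, then there are pmfs $\bm q_i$ on $S_i$ such that $\sum_i(1+x_i)q_{ij}\leq\gamma$ for all $j$.
\end{lemma}

\begin{Proof}
Give user $i$ a supply $1+x_i$ that it may send to the sub-carriers in $S_i$, and give each sub-carrier a capacity $\gamma$. By the max-flow min-cut theorem, all of the supply can be routed if, for every nonempty $U$, the users with $S_i\subseteq U$ have total supply at most $\gamma|U|$. Their supply is at most
\begin{align}
n(U)+\sum_ix_i\leq\gamma(|U|-1)+\gamma=\gamma|U|.
\end{align}
Let $q_{ij}$ be the fraction of the supply of user $i$ that goes to sub-carrier $j$.
\end{Proof}

The \emph{balancing policy} keeps a vector $\bm x(t)$, starting from $\bm x(1)=\bm 0$. In slot $t$, it uses the pmfs $\bm q(t)$ given by Lemma~\ref{lem:bal} for $\bm x(t)$, which takes one maximum flow computation. After sensing $\sigma(t)$, it sets
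\begin{align}
x_i(t+1)=\Big(1-\frac1N\Big)x_i(t)+\frac{1+x_i(t)}N\,q_{i\sigma(t)}(t). \label{eq:upd}
\end{align}
In the next theorem, we show that this policy is optimal.

\begin{theorem}\label{th:sense}
With uniformly random user scheduling, the balancing policy gives $\Delta_T\leq N+\alpha\gamma$ for every $T$ and every blocking sequence. If $U$ attains $\gamma$ in (\ref{eq:par}), then uniform hopping on $U$ gives $\Delta\geq N+\alpha\gamma$ against every sensing rule. Hence, these two strategies form a Nash equilibrium with age $N+\alpha\gamma$.
\end{theorem}

\begin{Proof}
Fix $\sigma$, so that $\bm x(t)$ and $\bm q(t)$ are deterministic. Let $X(t)=\sum_ix_i(t)$. As long as $X(t)\leq\gamma$, Lemma~\ref{lem:bal} and (\ref{eq:upd}) give
\begin{align}
X(t+1)\leq\Big(1-\frac1N\Big)X(t)+\frac\gamma N\,\bm 1\{\sigma(t)\neq0\}.
\end{align}
By induction, $X(t)\leq\gamma$ for all $t$, so the policy is well defined. Summing the geometric contribution of each blocked slot gives $\sum_{t\leq T}X(t)\leq\gamma B$.

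We claim that $\Delta_i(t)\leq N(1+x_i(t))$. This holds for $t=1$. If it holds for $t$, then (\ref{eq:rec}) gives
\begin{align}
\Delta_i(t+1)&\leq1+\big(N-1+q_{i\sigma(t)}(t)\big)(1+x_i(t))\nonumber\\
&=N(1+x_i(t+1)).
\end{align}
Therefore, $\Delta_T\leq N+\frac1T\sum_{t\leq T}X(t)\leq N+\alpha\gamma$.

Now let the adversary hop uniformly on $U$. Given the past, each user receives an update with probability at most $1/N$ in every slot. Inside the window, $\sigma(t)$ is independent of the past and of the current action. There, a user with $S_i\subseteq U$ receives an update with conditional probability $(1-1/|U|)/N$. Thus, (\ref{eq:rec}) holds with ``$\geq$'' for these values of $s_i(t)$. Summing as in Lemma~\ref{lem:pay} gives $\Delta\geq N+\alpha\,n(U)/(|U|-1)=N+\alpha\gamma$.
\end{Proof}

By (\ref{eq:sup}), the best stationary sub-carrier rule under uniform $\bm p$ has worst-case age exactly $N+\alpha\rho$. The gain from sensing is therefore exactly $\alpha(\rho-\gamma)$. In the following theorem, we compare the two parameters.

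\begin{theorem}\label{th:cmp}
Every network satisfies
\begin{align}
\frac N{M-1}\leq\gamma\leq\rho\leq\sqrt{N\gamma},\qquad \rho\geq\frac1M\sum_i\frac{|S_i|}{|S_i|-1}.
\end{align}
A star has $\gamma=1$ and $\rho=\sqrt N$. For every $N\geq M-1$, there is a network with two sub-carriers per user and $\gamma=N/(M-1)$.
\end{theorem}

\begin{Proof}
Taking all sub-carriers as $U$ gives $\gamma\geq N/(M-1)$. If $S_i\subseteq U$, then Jensen's inequality gives $\sum_{j\in U}\omega(q_{ij})\geq|U|/(|U|-1)$. Summing over these users and averaging over $j\in U$ gives $\rho\geq\gamma$. Using $U=S_i$ for each user and averaging over all $M$ sub-carriers gives the other lower bound on $\rho$.

For the upper bound, fix $\bm y$, relabel so that $y_1\geq\cdots\geq y_M$, and put $y_{M+1}=0$. Restricting $\bm q_i$ to two sub-carriers, one of which attains $m_i(\bm y)$, and using (\ref{eq:two}) gives $\varphi_i(\bm y)\leq2\sqrt{y_1m_i(\bm y)}$. Moreover,
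\begin{align}
\sum_im_i(\bm y)&=\sum_{k=1}^M(y_k-y_{k+1})\,n(\{1,\ldots,k\})\nonumber\\
&\leq\gamma\sum_{k=1}^M(k-1)(y_k-y_{k+1})=\gamma(1-y_1).
\end{align}
By Cauchy--Schwarz, $\sum_i\varphi_i(\bm y)\leq2\sqrt{N\gamma y_1(1-y_1)}\leq\sqrt{N\gamma}$, and (\ref{eq:dual}) gives $\rho\leq\sqrt{N\gamma}$. A star is a tree, so $\gamma=1$, and its largest eigenvalue is $\sqrt N$.

Ruci\'nski and Vince \cite{rv} proved that, for $1\leq M-1\leq e\leq\binom M2$, there is a graph with $M$ vertices and $e$ edges in which every nonempty vertex set $U$ spans at most $e(|U|-1)/(M-1)$ edges. Write $N=k(M-1)+e$ with $k\geq0$ and $M-1\leq e\leq2M-3$, and note that $2M-3\leq\binom M2$. Add $k$ spanning trees to their graph. Each tree adds at most $|U|-1$ edges inside $U$, so $\gamma=N/(M-1)$.
\end{Proof}

Thus, in the game of Theorem~\ref{th:sense} with $N\geq M-1$, two well-chosen sub-carriers per user give exactly the age of full diversity. With a stationary sub-carrier rule and uniform $\bm p$, full diversity is strictly better than every other network.

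\section{Minimax Age For General Scheduling}
We now allow arbitrary user scheduling. An \emph{open-loop} policy is any distribution over sequences of user and sub-carrier pairs. An \emph{acknowledgment} policy may also use the outcomes of its past transmissions. A sensing policy can deduce these outcomes. Without jamming, the optimal age is $(N+1)/2$. For each of the three classes, we define the cost of jamming as
\begin{align}
C=\inf_\pi\sup_\sigma\Delta^{\pi,\sigma}-\frac{N+1}2,
\end{align}
where $\pi$ ranges over the class. We denote these costs by $C_{\rm ol}\geq C_{\rm ack}\geq C_{\rm sen}$. The last theorem determines them up to absolute constants; we do not find their exact values.

\begin{theorem}\label{th:gen}
For every network with $|S_i|\geq2$ for all $i$,
\begin{align}
(\sqrt2-1)\alpha\rho&\leq C_{\rm ol}\leq\alpha\rho,\\
(\sqrt2-1)\alpha\gamma&\leq C_{\rm sen}\leq\alpha\gamma,\\
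(\sqrt2-1)\alpha\gamma&\leq C_{\rm ack}\leq4\alpha\gamma.
\end{align}
\end{theorem}

\begin{Proof}
The lower bounds use the counting argument of \cite{kadota}. Suppose that user $i$ receives $R$ updates in an interval $I$ of $\ell$ slots. They cut $I$ into at most $R+1$ runs, and a run of length $k$ has total age at least $k(k+1)/2$. By Cauchy--Schwarz and Jensen's inequality,
\begin{align}
\sum_{t\in I}\Delta_i(t)\geq\frac\ell2+\frac{\ell^2}{2(\mathbb E[R]+1)}. \label{eq:count}
\end{align}

\emph{Lower bound for open-loop policies.} Fix an integer $K\geq1/\alpha$ and let $\beta=\lfloor\alpha K\rfloor/K$. Let $\bm y$ maximize (\ref{eq:vup}) with $\beta$ in place of $\alpha$. Take $K$ disjoint intervals of length $\ell=\lfloor T/K\rfloor$. The adversary picks $\beta K$ of them uniformly at random, independently draws $j$ from $\bm y$, and blocks $j$ throughout the picked intervals.

Fix one interval. Let $n_{ij}$ be the expected number of transmissions to user $i$ on sub-carrier $j$ in it, and let $n_i=\sum_jn_{ij}$. For an open-loop policy, these numbers do not depend on $\sigma$. Applying (\ref{eq:count}) given $\sigma$, the expected age per user and per slot in this interval is at least
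\begin{align}
\frac12+\frac\ell{2N}\sum_i\Big(\frac{1-\beta}{n_i+1}+\beta\sum_j\frac{y_j}{n_i-n_{ij}+1}\Big). \label{eq:ol}
\end{align}
For each user, add $1$ to $n_{ij}$ for two distinct $j\in S_i$, and call the resulting numbers $n'_{ij}$ and $n'_i$. Then $n'_i\geq n_i+1$ and $n'_i-n'_{ij}\geq n_i-n_{ij}+1$. Also, $x_{ij}=n'_{ij}/(\ell+2N)$ is a stationary policy in $\mathcal X$. By (\ref{eq:F}) and Theorem~\ref{th:ne}, both with $\beta$ in place of $\alpha$, expression (\ref{eq:ol}) is at least
\begin{align}
\frac12+\frac{\ell}{2(\ell+2N)}\,(N+\kappa\beta\rho).
\end{align}
Letting $T\to\infty$ and then $K\to\infty$ gives $C_{\rm ol}\geq\kappa\alpha\rho/2$.

\emph{Lower bound with feedback.} Let the adversary hop uniformly on a set $U$ that attains $\gamma$. Put $s_i=1-1/|U|$ if $S_i\subseteq U$, and $s_i=1$ otherwise. For a sensing policy, let $n_i$ be the expected number of transmissions to user $i$ in the window. The expected number of deliveries to this user in the window is at most $s_in_i$. Using $s_i\geq1/2$, $\sum_in_i=B$, (\ref{eq:sqrt}) and (\ref{eq:sand}),
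\begin{align}
\sum_i\frac1{s_in_i+1}\geq\sum_i\frac{1/s_i}{n_i+2}\geq\frac{N(N+\kappa\gamma)}{B+2N}.
\end{align}
By (\ref{eq:count}), the expected age per user and per slot in the window is at least $(N+1+\kappa\gamma)/2-o(1)$. The same argument with all $s_i=1$ gives $(N+1)/2-o(1)$ on either side of the window. Hence, $C_{\rm ack}\geq C_{\rm sen}\geq\kappa\alpha\gamma/2$.

\emph{Upper bounds.} The base station serves the users in a fixed cyclic order, starting from a uniformly random user. Fix $\sigma$. Condition on user $i$ being served in slot $t$, which has probability $1/N$. Let $r_i(t)$ be the conditional expected number of consecutive failed transmissions to user $i$ ending with the one in slot $t$. Set $r_i(t)=0$ and $\sigma(t)=0$ for $t\leq0$. If there are $r$ such failures, then $v_i(t+k)\leq rN+k$ for $k=1,\ldots,N$. The slots up to the first transmission to a user contribute at most $N(N+1)/2$ to its total age. Hence,
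\begin{align}
\Delta_T\leq\frac{N+1}2+\frac1T\sum_{t=1}^T\sum_ir_i(t)+\frac{N(N+1)}{2T}. \label{eq:rr}
\end{align}
If the sub-carrier in slot $t$ is drawn independently from pmfs $\bm q(t)$ that depend only on $\sigma(1),\ldots,\sigma(t-1)$, then
\begin{align}
r_i(t)=q_{i\sigma(t)}(t)\,\big(1+r_i(t-N)\big). \label{eq:r}
\end{align}

For an open-loop policy, use a fixed $\bm q$ that attains $\rho$. Unroll (\ref{eq:r}) and apply (\ref{eq:amgm}) within each residue class modulo $N$. This gives
\begin{align}
\sum_{t,i}r_i(t)\leq\sum_{t,i}\omega(q_{i\sigma(t)})\leq\rho B.
\end{align}

For a sensing policy, obtain $\bm q(t)$ from Lemma~\ref{lem:bal} with $x_i=r_i(t-N)$. The base station can compute these numbers from (\ref{eq:r}). By induction, $\sum_ir_i(t)\leq\gamma\,\bm 1\{\sigma(t)\neq0\}$. Thus, the policy is well defined and $\sum_{t,i}r_i(t)\leq\gamma B$.

For an acknowledgment policy, obtain a fixed $\bm q$ from Lemma~\ref{lem:bal} with $\bm x=\bm 0$. Use the uniform pmf on $S_i$ if the previous transmission to user $i$ failed, and use $\bm q_i$ otherwise. Given that user $i$ is served in slot $t$, a run of failures starts there with probability at most $q_{i\sigma(t)}$. Each later transmission extends the run with conditional probability at most $1/2$. Therefore,
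\begin{align}
r_i(t)\leq\sum_{k\geq1}k\,2^{-(k-1)}\,q_{i\sigma(t-(k-1)N)}.
\end{align}
Since $\sum_{k\geq1}k2^{-(k-1)}=4$ and $\sum_iq_{ij}\leq\gamma$, we get $\sum_{t,i}r_i(t)\leq4\gamma B$. Substituting the three bounds into (\ref{eq:rr}) completes the proof.
\end{Proof}

In the star network, for instance, every open-loop policy can be made to lose at least $0.41\alpha\sqrt N$ in age, while one acknowledgment bit per slot limits the loss to $4\alpha$ for every $N$.

\end{document}
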